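\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\sD}{\mathsf{D}}

\begin{document}

\title{Sharp Limits of Polarization for Stationary Sources\\
on Connected Compact Abelian Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far polarization on the circle, or on any connected compact metrizable abelian group, extends beyond memoryless sources. Under Ar{\i}kan's transform of length $N$, every stationary source with finite entropy rate polarizes, with no mixing or ergodicity assumption. Examples on the circle show that this is the limit: a Markov chain with finite entropy rate can polarize arbitrarily slowly, and any superlinear allowance for the negative block entropy lets polarization fail completely. In total variation the threshold is higher. Every stationary source with negative block entropy $o(N\sqrt{\log N})$ polarizes in that sense, and this order is sharp. For every stationary source with finite nonzero entropy rate, the mean squared total variation distance from uniform is $(\log N)^{-1/2+o(1)}$.
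\end{abstract}

\section{Introduction}
Ar{\i}kan's transform~\cite{arikan2009,arikan2010} is an invertible linear map from a block $Y^N$ of $N=2^n$ source symbols to a block $U^N$. The source \emph{polarizes} if, for large $N$, nearly every $U_i$ has an almost extremal entropy given its predecessors. For independent and identically distributed (i.i.d.) bits, this always happens.

On finite alphabets, memory can prevent it. \c{S}a\c{s}o\u{g}lu and Tal~\cite{sasoglutal} proved polarization under a $\psi$-mixing condition, and they exhibited a periodic four-state source that does not polarize. Shuval and Tal obtained fast polarization~\cite{shuvalfast} and a universal construction~\cite{shuvaluniv} for classes of finite-state sources.

For continuous alphabets, the transform has been studied on the real line~\cite{arikan2021,ma} and on the circle $\TT=\mathbb R/\mathbb Z$. Sriramu, Gavalakis, Kontoyiannis and Wagner~\cite{source} recently treated i.i.d.\ sources of finite entropy on connected compact abelian groups. They showed that all but an $O((\log N)^{-1/12})$ fraction of the $U_i$ become nearly uniform. They also argued that this fraction is $\Omega(1/\log N)$ for one source, and observed a decay close to $1/\log N$ at moderate block lengths for another.

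We ask how much of their theorem survives when independence is replaced by stationarity alone. The qualitative statement survives in full, in contrast with the finite case: finite entropy rate is enough. The rate does not survive, even for exponentially mixing Markov chains. Nor can finite entropy rate be weakened to any other growth condition on the block entropy. These statements form Theorem~\ref{thm:ent} in Section~\ref{s:main}.

Both counterexamples use rare events that carry a great deal of information, and total variation is insensitive to such events. Theorem~\ref{thm:tv} shows that in total variation one finite-length bound holds for all stationary sources. It identifies $N\sqrt{\log N}$ as the critical size of the negative block entropy. It also shows that every stationary source with nonzero entropy rate retains an
\begin{equation}
\Omega\bigl(1/\sqrt{\log N}\bigr)
\end{equation}
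fraction of informative indices, so that $1/\log N$ is never the asymptotic rate. All logarithms are natural.

The proof of Theorem~\ref{thm:ent} compares the source with Gaussian noise and uses no entropy-jump inequality. The main ingredient of Theorem~\ref{thm:tv} is an entropy jump over two steps of the transform, in which shift invariance takes the place of independence.

\section{Entropy Jumps and Memory}\label{s:jump}
On any compact metrizable abelian group, $\mu$ denotes the Haar probability measure and $h$ the entropy relative to $\mu$. Total variation distance $\|\cdot\|$ takes values in $[0,1]$. For a group-valued $A$ and a standard Borel $Z$, put
\begin{align*}
D(A|Z)&=-h(A|Z)=D(P_{AZ}\|\mu\times P_Z)\in[0,\infty],\\
\Delta(A|Z)&=E\|P_{A|Z}-\mu\|.
\end{align*}
We use the following facts freely. Further conditioning cannot decrease $D$ or $\Delta$. Applying a continuous surjective homomorphism to $A$ cannot increase them. Isomorphisms, and translations by functions of $Z$, preserve them. Finally, $D(A,A'|Z)=D(A|Z)+D(A'|A,Z)$. Hence $\sD=D(\cdot|Z)$ satisfies
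\begin{align}
\sD(A,A')&\ge \sD(A)+\sD(A'),\label{eq:superadd}\\
\sD(A,A',A'')+\sD(A)&\ge \sD(A,A')+\sD(A,A'').\label{eq:supermod}
\end{align}

The proof in~\cite{source} rests on~\cite[Theorem~2.10]{gksw}, which says quantitatively that adding independent variables on a connected group raises their average entropy unless both are nearly uniform. We use a total variation version, proved at the end of Section~\ref{s:proofs}.

\begin{lemma}\label{lem:jump}
If $A,A'$ are independent and have finite entropies on a connected compact metrizable abelian group, then
\[
h(A+A')-\frac{h(A)+h(A')}{2}\ge 2^{-10}\|P_A-\mu\|^2 .
\]
\end{lemma}

With memory, a step of the transform may produce no jump. For instance, let $Y_{t+1}=\zeta_t-Y_t$, with i.i.d.\ $\zeta_t$ and an independent uniform starting point. The sums $Y_{2t}+Y_{2t+1}=\zeta_{2t}$ have exactly the entropy rate of $Y$. Lemma~\ref{lem:two} will show that a jump can be recovered from two consecutive steps. Its proof adapts the entropic Balog--Szemer\'edi--Gowers argument of Tao~\cite{tao}, in the form used in~\cite{ggmt}, and the fibring inequality of~\cite{gmt,ggmt}.

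\section{Main Results}\label{s:main}
Let $\cY$ be a connected compact metrizable abelian group. A \emph{source} is a stationary process $(X_t,Y_t)_{t\in\mathbb Z}$, where $Y_t\in\cY$ and the side information $X_t$ lies in a standard Borel space. For $N=2^n$, write $Y^N=(Y_0,\dots,Y_{N-1})$ and
\begin{equation}
R_n=-\frac1N h(Y^N|X^N),\qquad R_\infty=\lim_{n\to\infty}R_n .
\end{equation}
The sequence $R_n$ is nondecreasing by~\eqref{eq:superadd}, and $-R_\infty$ is the conditional entropy rate. The setting of~\cite{source} is the i.i.d.\ case with $R_0<\infty$.

We use the same transform as~\cite{source}, including the bit reversal, and index its outputs by $b\in\{0,1\}^n$ in lexicographic order. Writing $t=\sum_{k=1}^n t_k2^{k-1}$ with $t_k\in\{0,1\}$, it is
\begin{equation}\label{eq:U}
U_b=\sum_{t:\ t_k\ge b_k\text{ for all }k}Y_t .
\end{equation}
Set $I_b=D(U_b|U_{<b},X^N)$, $\Delta_b=\Delta(U_b|U_{<b},X^N)$, and
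\begin{equation}
p_n(\epsilon)=\frac{|\{b:I_b\ge\epsilon\}|}{N},\qquad
q_n=\frac1N\sum_b\Delta_b^2 .
\end{equation}
Let $S(b)$ be the number of ones in $b$ minus the number of zeros. For an integer $m\ge1$, let $\mathcal A_{n,m}$ consist of the $b\in\{0,1\}^n$ all of whose prefixes have $S>-m$. This set does not depend on the source, and its density is at most $m/\sqrt n$ by~\eqref{eq:tau} below.

\begin{theorem}[Entropy]\label{thm:ent}
\emph{(a)} Every source with $R_\infty<\infty$ satisfies $p_n(\epsilon)\to0$ for all $\epsilon>0$. Moreover,
\begin{equation}\label{eq:univ}
\lim_{m\to\infty}\ \sup_n\ \frac1N\sum_{b\notin\mathcal A_{n,m}}I_b=0 .
\end{equation}

\emph{(b)} For every sequence $\delta_n\to0$ there is a stationary, exponentially $\beta$-mixing Markov chain on $\TT$ with $R_\infty<\infty$ such that, for each $\epsilon>0$, $p_n(\epsilon)\ge\delta_n$ for all large $n$.

\emph{(c)} For every nonnegative sequence $g_n\to\infty$ there is an exponentially $\beta$-mixing source on $\TT$ with $R_n\le g_n$ for all $n$ and $p_n(\epsilon)\to1$ for all $\epsilon>0$.
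\end{theorem}

\begin{theorem}[Total variation]\label{thm:tv}
\emph{(a)} For every source and every $n\ge2$ such that $x=2R_{n+1}/\sqrt n$ lies in $(0,1]$,
\begin{equation}\label{eq:tv}
q_n\le 2^{19}\,x\sqrt{\log(4/x)} .
\end{equation}
In particular, $q_n\to0$ whenever $R_n=o(\sqrt n)$.

\emph{(b)} For every source with $R_\infty>0$ there is a $c>0$ such that, for all large $n$, at least $cN/\sqrt n$ indices satisfy both $\Delta_b\ge c$ and $I_b\ge c\sqrt n$.

\emph{(c)} For every $a>0$ there is an ergodic source on $\TT$ with $R_n\le a\sqrt n$ for all $n$ and $\liminf_n q_n>0$.
\end{theorem}

None of the three examples uses side information. If $0<R_\infty<\infty$, Theorem~\ref{thm:tv} gives
\[
\Omega\bigl(n^{-1/2}\bigr)\le q_n\le O\bigl(n^{-1/2}\sqrt{\log n}\bigr).
\]
The logarithm cannot be removed from the uniform bound~\eqref{eq:tv}; see Remark~\ref{rem:log}. We do not know whether it is needed for a fixed source.

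\section{Proofs}\label{s:proofs}
This section proves Theorem~\ref{thm:ent}(a) and Theorem~\ref{thm:tv}(a),(b). The other parts are proved in Section~\ref{s:ex}. Throughout, $B_1,B_2,\dots$ are independent fair bits, $B^k=B_1\cdots B_k$, and $S_k=S(B^k)$ is the associated simple random walk.

\subsection{Comparison with Gaussian noise}
Let $U,U'$ be the transforms of two consecutive blocks of length $N$. By~\eqref{eq:U}, the transform of their concatenation has $U_b+U_b'$ and $U_b'$ in positions $b0$ and $b1$. As in~\cite[Lemma~7]{sasoglutal}, stationarity gives
\begin{equation}\label{eq:sub}
I_{b0}+I_{b1}=D(U_b,U_b'|U_{<b},U'_{<b},X^{2N})\ge2I_b .
\end{equation}
So $I_{B^k}$ is a submartingale with mean $R_k$, provided these means are finite.

\begin{definition}[Smoothed source]
Given $s>0$ and a continuous surjective homomorphism $\varphi:\cY\to\TT^d$, let
\[
\tilde Y_t=\varphi(Y_t)+s\Gamma_t \bmod 1,
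\]
where the $\Gamma_t$ are i.i.d.\ standard Gaussian vectors in $\mathbb R^d$, independent of the source. Tildes mark quantities computed for the source $(X_t,\tilde Y_t)$.
\end{definition}

\begin{lemma}\label{lem:smooth}
With $\lambda_b=d\log(1+2^{S(b)/2}/s)$,
\begin{equation}\label{eq:smooth}
\tilde I_b\le\min\{I_b,\ \lambda_b,\ (1+\lambda_b)\Delta_b\}.
\end{equation}
Moreover, $\sup_{\varphi,s}\tilde R_k=R_k$ for every $k$.
\end{lemma}
\begin{proof}
We have $\tilde U_b=\varphi(U_b)+s\hat\Gamma_b \bmod 1$, where $\hat\Gamma$ is the transform of $\Gamma^N$ over $\mathbb R^d$. Conditioning on $(U_{<b},X^N,\Gamma^N)$ gives $\tilde I_b\le I_b$ and $\tilde\Delta_b\le\Delta_b$.

For two independent Gaussians of variance $v$, the sum has variance $2v$, and each has variance $v/2$ given the sum. By induction, $\hat\Gamma_b$ given $\hat\Gamma_{<b}$ is Gaussian with covariance $2^{-S(b)}$ times the identity. A Gaussian of variance $v$ reduced modulo $1$ has density at most $1+v^{-1/2}$, because the sum of a unimodal density over a translate of $\mathbb Z$ is at most its integral plus its maximum.

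Thus the density of $\tilde U_b$ given $(X^N,Y^N,\hat\Gamma_{<b})$ is at most $e^{\lambda_b}$. By averaging, so is its density $f$ given $(\tilde U_{<b},X^N)$. Integrating the inequalities $f\log f\le\lambda_bf$ and $f\log f\le(1+\lambda_b)(f-1)_+$ completes the proof of~\eqref{eq:smooth}.

The dual of $\cY$ is countable and torsion-free, so it is an increasing union of free abelian groups of finite rank. The dual surjections $\varphi_j:\cY\to\TT^{d_j}$ generate increasing $\sigma$-algebras whose union generates the Borel sets. Hence $D(\varphi_j(Y)^N|X^N)\uparrow D(Y^N|X^N)$. For fixed $j$, let $s\to0$ and apply lower semicontinuity of relative entropy to each conditional law, followed by Fatou's lemma. This gives $\sup\tilde R_k\ge R_k$, and~\eqref{eq:smooth} gives the reverse inequality.
\end{proof}

Define the stopping time $\tau=\inf\{k:S_k=-m\}$, so that $\tau>n$ exactly when $B^n\in\mathcal A_{n,m}$. By the reflection principle,
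\begin{equation}\label{eq:tau}
\Pr(\tau>n)=\Pr(-m<S_n\le m)\le m/\sqrt n .
\end{equation}
Let $n\ge m$. Since $\tau\ge m$, optional stopping gives $E\tilde I_{B^{n\wedge\tau}}\ge\tilde R_m$. On $\{\tau\le n\}$, Lemma~\ref{lem:smooth} gives $\tilde I_{B^\tau}\le d2^{-m/2}/s$. Therefore
\begin{equation}\label{eq:mass}
E[\tilde I_{B^n};\tau>n]\ge\tilde R_m-d2^{-m/2}/s .
\end{equation}

\paragraph{Proof of Theorem~\ref{thm:ent}(a)}
Since $\tilde I_b\le I_b$ and $EI_{B^n}\le R_\infty$, \eqref{eq:mass} implies
\[
E[I_{B^n};\tau\le n]\le R_\infty-\tilde R_m+d2^{-m/2}/s
\]
for $n\ge m$. For $n<m$ the left side vanishes. So the upper limit in~\eqref{eq:univ} is at most $R_\infty-\tilde R_\infty$, which Lemma~\ref{lem:smooth} makes arbitrarily small. Finally,
\[
p_n(\epsilon)\le m/\sqrt n+\epsilon^{-1}E[I_{B^n};\tau\le n],
\]
and we let $n\to\infty$ and then $m\to\infty$.\hfill$\Box$

\paragraph{Proof of Theorem~\ref{thm:tv}(b)}
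Fix $\varphi,s,m$ for which the right side of~\eqref{eq:mass} is a positive number $\alpha$. Let $H=m+S_{n\wedge\tau}$. Then $EH=m$ and, by~\eqref{eq:tau},
\[
EH^2=m^2+E[n\wedge\tau]\le m^2+1+2m\sqrt n\le4m^2\sqrt n .
\]
On $\{\tau>n\}$ we have $H\ge\max\{1,S_n\}$. There, \eqref{eq:smooth} gives $\tilde I_{B^n}\le\kappa H\Delta_{B^n}$ with $\kappa=1+d\log(2+2/s)$.

Let $\mathcal E=\{\Delta_{B^n}\ge c,\ \tilde I_{B^n}\ge c\sqrt n\}$. The complement of $\mathcal E$ contributes at most $c\kappa m+cm$ to the left side of~\eqref{eq:mass}. For small $c$ this is at most $\alpha/2$, and Cauchy--Schwarz gives
\[
\alpha^2/4\le\kappa^2E[H;\mathcal E]^2\le4\kappa^2m^2\sqrt n\,\Pr(\mathcal E).
\]
Since $I_b\ge\tilde I_b$, the claim follows for small enough $c$.\hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:tv}(a)}
We first place a block of the source in a group on which the shift $(Ty)_t=y_{t+1}$ has finite order and $1-T$ is invertible. A periodic extension would have only the first property, so we use a different recurrence. For $K=2^r$, $r\ge0$, let
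\[
\cG_r=\{y\in\cY^{\mathbb Z}:\ y_{t+2K}=y_{t+K}-y_t\text{ for all }t\}.
\]
Any $2K$ consecutive coordinates identify $\cG_r$ with $\cY^{2K}$. On $\cG_r$ we have $T^K(1-T^K)=1$. Hence $T^{6K}=1$, and $1-T$, which divides $1-T^K$, is an automorphism. For $r\ge1$, the maps
\[
(\pi_0y)_t=y_{2t}+y_{2t+1},\qquad(\pi_1y)_t=y_{2t+1}
\]
together form an isomorphism $\cG_r\to\cG_{r-1}^2$, and $\pi_iT^2=T\pi_i$.

\begin{definition}[Invariant pair]
A pair $(Z,V)$ with $V\in\cG_r$ is invariant if $(\theta Z,TV)$ has the same law as $(Z,V)$ for some bimeasurable bijection $\theta$. For $r\ge1$, its children, labeled $0$ and $1$, are
\[
(Z,\pi_0V)\quad\text{and}\quad((Z,\pi_0V),\pi_1V).
\]
\end{definition}
The children are invariant, with bijections $\theta^2$ and $(\theta^2,T)$. For an invariant pair and any homomorphism $\psi$ built from $\pi_0,\pi_1$,
\begin{equation}\label{eq:inv}
D(\psi TV|Z)=D(\psi TV|\theta Z)=D(\psi V|Z).
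\end{equation}

Extend $Y^{2N}$ to $\hat Y\in\cG_n$, and let $\sigma$ be independent and uniform modulo $6N$. The pair
\[
Z_\emptyset=(X^{2N},\sigma),\qquad V_\emptyset=T^\sigma\hat Y
\]
is invariant, with $\theta$ adding one to $\sigma$. Taking children repeatedly gives a binary tree of invariant pairs $(Z_v,V_v)$, indexed by strings of length $|v|\le n$. The leaves $V_b$ below $v$ form an isomorphic image of $V_v$. Knowing $Z_b$ is equivalent to knowing $Z_v$ and the earlier leaves below $v$. By the chain rule,
\[
J_v=2^{|v|-n}D(V_v|Z_v)
\]
satisfies $J_{v0}+J_{v1}=2J_v$ and $J_\emptyset=2R_{n+1}=x\sqrt n$. In particular, every $J_v$ is finite.

For a leaf $b$, let $e_b=E\|P_{V_b|Z_b}-\mu\|^2$. Let $e_v$ be the average of $e_b$ over the leaves below $v$.

\paragraph{Reduction to $e_\emptyset$}
Condition on $\sigma=j$, where $0\le j\le N$. By~\eqref{eq:U}, the zeroth coordinates of the leaves are then the transform of $(Y_j,\dots,Y_{j+N-1})$. Also, $Z_b$ determines the outputs before $b$ and $(X_j,\dots,X_{j+N-1})$. By stationarity,
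\[
\Delta_b\le E\bigl[\|P_{V_b|Z_b}-\mu\|\ \big|\ \sigma=j\bigr].
\]
These values of $\sigma$ have total probability at least $1/6$. Jensen's inequality gives $\Delta_b^2\le6e_b$, so
\begin{equation}\label{eq:qe}
q_n\le6e_\emptyset .
\end{equation}

\paragraph{Upper bound on $e_\emptyset$}
Let $\ell=\lfloor n/2\rfloor\ge n/3$, and consider the nonnegative martingale $F_j=J_{B^{2j}}$, $0\le j\le\ell$. For $j<\ell$, put
\[
w_j=\max_{c\in\{0,1\}^2}|J_{B^{2j}c}-F_j| .
\]
Lemma~\ref{lem:two} below and the bound $e_v\le1$ give
\[
e_{B^{2j}11}\le6\cdot2^{10}\min\{1,w_j\}.
\]
Let $\mathcal N$ count the $j<\ell$ with $B_{2j+1}=B_{2j+2}=1$. Then $E[e_{B^n}\mathcal N]=\frac14\sum_{j<\ell}Ee_{B^{2j}11}$. By Hoeffding's inequality, $\Pr(\mathcal N<\ell/8)\le e^{-\ell/32}$. Splitting $e_\emptyset=Ee_{B^n}$ according to this event,
\begin{equation}\label{eq:e}
e_\emptyset\le e^{-n/96}+\frac{12\cdot2^{10}}{\ell}\sum_{j<\ell}E\min\{1,w_j\}.
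\end{equation}

\paragraph{Upper bound on the increments}
We bound the variation of $F$ by its entropy, as in~\cite{neyman}. Let $\omega=\ell\wedge\inf\{j:F_j>\sqrt n\}$. The maximal inequality gives $\Pr(\omega<\ell)\le x$. Since $F_0\le\sqrt n$ and $F_{j+1}\le4F_j$, we have $F_\omega\le4\sqrt n$.

Apply Pinsker's inequality to the probability vector $(J_{B^{2j}c}/4F_j)_c$ and the uniform vector. With $0/0=0$, this gives
\[
E[F_{j+1}\log F_{j+1}|B^{2j}]-F_j\log F_j\ge\frac{w_j^2}{8F_j}.
\]
Summing up to $\omega$,
\[
E\sum_{j<\omega}\frac{w_j^2}{F_j}\le8E\Bigl[F_\omega\log\frac{F_\omega}{F_0}\Bigr]\le8F_0\log\frac4x .
\]
Also $E\sum_{j<\omega}F_j\le\ell F_0$. By Cauchy--Schwarz,
\begin{align}
\frac1\ell\sum_{j<\ell}E\min\{1,w_j\}&\le x+F_0\sqrt{8\log(4/x)/\ell}\nonumber\\
&\le6x\sqrt{\log(4/x)}.\label{eq:var}
\end{align}

Combining~\eqref{eq:qe}--\eqref{eq:var} yields
\[
q_n\le6e^{-n/96}+432\cdot2^{10}x\sqrt{\log(4/x)}.
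\]
This proves~\eqref{eq:tv} if $x\ge e^{-n/96}$. Otherwise $n<96\log(1/x)$, and Pinsker's inequality alone gives
\[
q_n\le R_n/2\le x\sqrt n/4\le3x\sqrt{\log(4/x)}.
\]
The last assertion of part (a) follows, since $q_n=0$ when $R_{n+1}=0$.\hfill$\Box$

\begin{lemma}[Two-step jump]\label{lem:two}
For $|v|\le n-2$,
\[
e_{v11}\le2^{10}\,(3J_{v11}-J_{v10}-2J_{v00}).
\]
\end{lemma}
\begin{proof}
Write $D_c=D(V_{vc}|Z_{vc})$ for $c\in\{0,1\}^2$, and $\sD=D(\cdot|Z_{v1})$. Let $A=V_{v10}$ and $W=V_{v11}$, so that $Z_{v11}=(Z_{v1},A)$. Define
\[
Q=\pi_0TV_{v1}=(1-T)W+TA .
\]
By~\eqref{eq:inv} at the node $v1$,
\begin{equation}\label{eq:AQ}
\sD(Q)=\sD(A)=D_{10}.
\end{equation}
With $y=V_v$, we have $(A-Q)_t=y_{4t+1}-y_{4t+5}$, and hence
\begin{align*}
(\pi_0\pi_0Ty)_t&=y_{4t+1}+y_{4t+2}+y_{4t+3}+y_{4t+4}\\
&=(A-Q)_t+(\pi_0y)_{2t+1}+(\pi_0y)_{2t+2}.
\end{align*}
The last two terms are determined by $Z_{v1}$. By~\eqref{eq:inv} at the node $v$,
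\begin{equation}\label{eq:diff}
\sD(A-Q)\ge D(\pi_0\pi_0TV_v|Z_v)=D_{00}.
\end{equation}

Let $W'$ be a conditionally independent copy of $W$ given $Z_{v11}$. Put $Q'=(1-T)W'+TA$ and $\Sigma=Q+Q'-A$. Both~\eqref{eq:AQ} and~\eqref{eq:diff} hold for $Q'$ too. By~\eqref{eq:superadd},
\[
\sD(\Sigma,Q)=\sD(Q'-A,Q)\ge D_{00}+D_{10},
\]
and the same bound holds for $\sD(\Sigma,Q')$. Since $1-T$ is an automorphism,
\[
\sD(\Sigma,Q,Q')=\sD(A,W,W')=D_{10}+2D_{11}.
\]
So~\eqref{eq:supermod} gives $\sD(\Sigma)\ge2D_{00}+D_{10}-2D_{11}$. Now $\Sigma$ differs from $(1-T)(W+W')$ by a function of $A$, so $\sD(\Sigma)\le D(W+W'|Z_{v11})$. We conclude that
\begin{equation}\label{eq:bsg}
D_{11}-D(W+W'|Z_{v11})\le3D_{11}-D_{10}-2D_{00}.
\end{equation}

It remains to bound the left side from below. Let $V_b,V_b'$ be the leaves of $W,W'$, with all indices restricted to the leaves below $v11$. The leaves of $W+W'$ are $V_b+V_b'$. Given $(V_{<b},V'_{<b},Z_{v11})$, the variables $V_b,V_b'$ are independent, with laws $P_{V_b|V_{<b},Z_{v11}}=P_{V_b|Z_b}$ and $P_{V'_b|V'_{<b},Z_{v11}}$. The chain rule, further conditioning and Lemma~\ref{lem:jump} on $\cG_0\cong\cY^2$ give
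\begin{align*}
D(W+W'|Z_{v11})&\le\sum_bD(V_b+V_b'|V_{<b},V'_{<b},Z_{v11})\\
&\le\sum_b\bigl(D(V_b|Z_b)-2^{-10}e_b\bigr)\\
&=D_{11}-2^{-10}\sum_be_b .
\end{align*}
Substitute in~\eqref{eq:bsg} and divide by the number $2^{n-|v|-2}$ of leaves.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:jump}]
As in~\cite{gmt,gksw}, we study the translations that nearly preserve the law of $A$. Let $\eta^2$ be the left side of the claimed inequality, so that
\[
I(A+A';A)+I(A+A';A')=2\eta^2 .
\]
We may assume $0\le\eta<1/32$. Pinsker's and Jensen's inequalities give
\[
\int\|P_{A+y}-P_{A+A'}\|\,P_{A'}(dy)\le\eta,
\]
and likewise with $A$ and $A'$ exchanged. Choose $a,a'$ such that $P_{A+a'}$ and $P_{A'+a}$ are both within $\eta$ of $P_{A+A'}$.

The function $\nu(y)=\|P_{A+y}-P_A\|$ is symmetric and subadditive, and it is continuous because $A$ has a density $f$. The triangle inequality gives $E\nu(A'-a')\le2\eta$ and $\|P_{A-a}-P_{A'-a'}\|\le2\eta$. As $0\le\nu\le1$, it follows that $E\nu(A-a)\le4\eta$.

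For all $y,z$ we have $\nu(y)\le\nu(z-a)+\nu(z-y-a)$. Integrate this against $\min\{f(z),f(z-y)\}\mu(dz)$, which has mass $1-\nu(y)$, to get
\[
\nu(y)(1-\nu(y))\le8\eta<1/4 .
\]
Thus $\nu$ never equals $1/2$. Since $\nu(0)=0$ and the group is connected, $\nu<1/2$ everywhere, and so $\nu\le16\eta$. Finally, $\|P_A-\mu\|\le\int\nu\,d\mu\le16\eta$.
\end{proof}

\section{Examples}\label{s:ex}
The first two examples share a hidden Markov chain $(\xi_t)$. Given positive integers $n_1<n_2<\cdots$, set
\[
M_j=2^{n_{j+1}},\quad\gamma_j=M_j4^{-M_j},\quad L_j=\frac{4j}{\gamma_j}+2\log M_j .
\]
The states are $0$ and the pairs $(j,l)$ with $j\ge1$ and $1\le l\le M_j$. From $0$ the chain moves to $(j,1)$ with probability $4^{-M_j}$, and with the remaining probability it stays at $0$. From $(j,1)$ it runs through $(j,2),\dots,(j,M_j)$ and returns to $0$. We call this an excursion of type $j$, and we take the chain to be stationary.

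Since $\sum_j\gamma_j<1/2$, state $0$ has probability at least $1/2$. So $(j,l)$ has probability between $4^{-M_j}/2$ and $4^{-M_j}$. Let $\mathcal E_j$ be the event that the times $0,\dots,N-1$ lie in one excursion of type $j$. If $n<n_{j+1}$, then $N\le M_j/2$ and $\Pr(\mathcal E_j)\ge\gamma_j/4$.

Suppose that $n<n_{j+1}$ and that, on $\mathcal E_j$, the output $U_b$ belongs to a set that is determined by $U_{<b}$ and always has measure at most $M_j^2e^{-L_j}$. Data processing, applied to the indicator of this set, then gives
\begin{equation}\label{eq:pin}
I_b\ge\frac{\gamma_j}{4}(L_j-2\log M_j)-\log2=j-\log2 .
\end{equation}

In both examples the source starts afresh whenever $\xi_t=0$. Thus $\xi_t$, together with the symbols emitted from the last visit to $0$ onward, is a Markov chain with an accessible aperiodic atom. The return time to this atom has a finite exponential moment. Such a chain is geometrically ergodic~\cite[Chapter~15]{mt}, and a stationary geometrically ergodic chain is exponentially $\beta$-mixing~\cite[Theorem~3.7]{bradley}. The source is a function of this chain and inherits the property.

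\subsection{A slow Markov chain: Theorem~\ref{thm:ent}(b)}
Choose $n_j$ so that $\delta_n\le2^{-j}$ for $n\ge n_j$. Assign disjoint arcs of $\TT$ to the states. The arc of $0$ has length $1/2$. The arc of $(j,l)$ has length $e^{-L_j}$ if $2^j$ divides $l$, and length $4^{-M_j}$ otherwise. The arcs fit because $e^{-L_j}\le4^{-M_j}$.

Given $\xi$, draw the $Y_t$ independently, with $Y_t$ uniform on the arc of $\xi_t$. Since $Y_t$ determines $\xi_t$, the process $Y$ is Markov. Conditioning on $\xi$ gives
\[
R_\infty\le\log2+\sum_j\gamma_j\bigl(M_j\log4+2^{-j}L_j\bigr)<\infty .
\]

Let $n_j\le n<n_{j+1}$ and let $b$ begin with $j$ ones. Split $Y^N$ into sub-blocks of length $2^j$. By~\eqref{eq:U}, $U_b$ is a sum of last symbols of sub-blocks. Also, $U_{<b}$ determines all but the last output of the length-$2^j$ transform of every sub-block. M\"obius inversion of~\eqref{eq:U} then shows that each symbol equals the last symbol of its sub-block, up to a known sign and a known translation.

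On $\mathcal E_j$, every sub-block contains a symbol confined to an arc of length $e^{-L_j}$. For each of the at most $M_j$ possible values of $\xi_0$, this confines $U_b$ to a known arc of length at most $Ne^{-L_j}$. So~\eqref{eq:pin} applies. Once $j\ge\epsilon+\log2$, we obtain $p_n(\epsilon)\ge2^{-j}\ge\delta_n$.\hfill$\Box$

\subsection{Failure in entropy: Theorem~\ref{thm:ent}(c)}
Choose positive integers $k_1<k_2<\cdots$ with $g_n\ge5j^2$ for $n>k_j$. Put $K_j=2^{k_j}$ and $n_j=k_j+j$. When $\xi_t=(j,l)$ with $l>K_j$, let
\[
Y_t=Y_{t-K_j}+\zeta_t,
\]
where $\zeta_t$ is a fresh uniform variable on $[0,e^{-L_j}]$. At all other times, let $Y_t$ be a fresh uniform variable on $\TT$.

Given $\xi$, an excursion of type $j$ consists of $K_j$ interleaved independent random walks with uniform marginals. A symbol of this excursion contributes $L_j$ to the chain rule for $D(Y^N|\xi)$ if its predecessor in the walk lies in the block, and zero otherwise. The first case requires $K_j<N$. Hence
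\[
R_n\le\sum_{j:\,k_j<n}\gamma_jL_j\le\sum_{j:\,k_j<n}5j\le g_n .
\]

Let $n_j\le n<n_{j+1}$. On $\mathcal E_j$, the block $Y^N$ is a $K_j$-periodic sequence plus errors in $[0,Ne^{-L_j}]$. Write $b=uc$ with $|u|=k_j$, and suppose that $c$ has $w\ge1$ ones. By~\eqref{eq:U}, the combination
\[
2^wU_{uc}-U_{u0\cdots0}
\]
vanishes on $K_j$-periodic sequences. Each of its two terms is a sum of at most $N$ symbols, counted with multiplicity. So on $\mathcal E_j$ it lies within $N^2e^{-L_j}$ of zero.

The index $u0\cdots0$ precedes $b$, and multiplication by $2^w$ preserves $\mu$. Thus $U_b$ is confined to a known set of measure at most $2N^2e^{-L_j}\le M_j^2e^{-L_j}$, and~\eqref{eq:pin} applies. The fraction of indices with $w\ge1$ is $1-2^{k_j-n}\ge1-2^{-j}$, so $p_n(\epsilon)\to1$.\hfill$\Box$

\subsection{Failure in total variation: Theorem~\ref{thm:tv}(c)}
We may assume $a<\log2$. Take the stationary symmetric binary Markov chain with flip probability in $(0,1/2)$ and entropy rate $\log2-a$. Let
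\[
Y_t=\sum_{j\ge1}2^{-j}\chi_{j,t},
\]
where the digit processes $(\chi_{j,t})_t$ are independent, and the $j$th interleaves $2^{j^2}$ independent copies of the chain. Each digit process is stationary and mixing. Hence so are their product and its factor $Y$, which is therefore ergodic.

Let $k=\lceil\sqrt n\rceil$ and $s=2^{-k}$, and let $C_t$ be the truncation of $Y_t$ to $k$ digits. Within a block of length $N$, the remainders $Y_t-C_t$ are i.i.d.\ uniform on $[0,s]$ and independent of $C^N$. With $H$ denoting Shannon entropy,
\[
R_n=k\log2-\frac{H(C^N)}N=a\sum_{j:\,j^2<n}\bigl(1-2^{j^2-n}\bigr).
\]
Thus $a(\sqrt n-2)\le R_n\le a\sqrt n$.

Smooth the source using this $s$ and the identity map $\varphi$. Then $\tilde Y_t-C_t$ is the reduction modulo $1$ of a real variable with variance $13s^2/12$. Reduction does not increase entropy, so its entropy is at most $2+\log s$. Hence $h(\tilde Y^N)\le H(C^N)+N(2+\log s)$, that is, $\tilde R_n\ge R_n-2$.

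On the other hand, $1+\lambda_b\le3+\sqrt n+|S(b)|$ and $ES_n^2=n$. By~\eqref{eq:smooth} and Cauchy--Schwarz,
\[
a(\sqrt n-2)-2\le\tilde R_n\le(3+2\sqrt n)\sqrt{q_n}.
\]
Therefore $\liminf_n q_n\ge a^2/4$.\hfill$\Box$

\begin{remark}\label{rem:log}{\em
As a function of $x$ alone, \eqref{eq:tv} is optimal up to its constant. Fix $n$ and take an i.i.d.\ source with $X_t$ Bernoulli$(1/N)$. Let $Y_t$ be uniform on $[0,1/2]$ if $X_t=1$, and on $\TT$ otherwise. Then $R_{n+1}=(\log2)/N$, so $x\sqrt{\log(4/x)}=O(1/N)$. If some $X_t$ in the block equals $1$, the earlier outputs confine the last output to a half circle. Hence $\Delta_{1\cdots1}\ge(1-e^{-1})/2$ and $q_n=\Omega(1/N)$. This source depends on $n$, so it leaves the question for a fixed source open.
}\end{remark}

\section*{AI Statement}
This manuscript, including its proofs, was written by an AI model.

\end{document}
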